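# Decoder Amplification over Multi-View Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many additional views make an unreliable decoder reliable. Consider a finite-alphabet channel whose output laws are at most $K$ times a fixed distribution, and any decoder that uses $d$ independent views. Given $m>d$ views, we build a list that contains the input with probability at least $1-\varepsilon$, for every input that the decoder recovers with probability at least $\varepsilon$. This takes $(2Km)^{O(\log(4/\varepsilon)/\gamma)}$ calls to the decoder, where $\gamma=1-d/m$. Suppose that $K$ and $d$ are polynomially bounded, and that the dominating distribution can be sampled, and likelihoods computed, in polynomial time. Then a polynomial-time decoder with constant success probability on every input yields one whose error is within any additive constant of maximum likelihood, using an arbitrarily small constant fraction of extra views. We determine the optimal exponent of the number of calls among black-box methods, as $d\to\infty$ with $d/m$ fixed and then $\varepsilon\to0$. For codes over a fixed $d$-view memoryless channel and fixed $\varepsilon$, one extra view and polynomially many calls suffice. If the transition matrix is positive with linearly independent rows, two extra views make the number of calls independent of the blocklength. For the deletion channel, a slightly larger retention probability plays the role of the extra views.

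## I. Introduction

Suppose that a receiver obtains $d$ independent noisy views of one transmitted object, and has a fast decoder that recovers the object once in a hundred attempts. How many views does it need to succeed ninety-nine times in a hundred, while remaining fast?

For optimal decoders, the value of extra views was studied by Levenshtein [1] and by Rameshwar and Weinberger [2]. The latter showed that the information rate and dispersion of a multi-view channel approach their limits exponentially fast, at a rate equal to the smallest Chernoff information between two inputs. They also drew attention to fixed error probabilities and to multi-letter channels such as the deletion channel. For such channels, however, the optimal decoder searches an exponentially large set. A decoder that can actually be run may fail for reasons unrelated to the likelihood, and need not improve when it is given more data.

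Two general remedies raise a success probability from $\varepsilon$ to $1-\varepsilon$, up to a final choice among candidates. One is to rerun the decoder on fresh views, as in [3]. This multiplies the number of views by about $\varepsilon^{-1}\log(1/\varepsilon)$, which is about 460 in our example. The other follows from the blowing-up lemma [4]: alter $O_\varepsilon(\sqrt d)$ views in all possible ways. This needs no extra views, but makes at least exponentially many calls in $\sqrt d$.

In this work, we show that any constant fraction of extra views suffices, with a number of calls that is polynomial in $d$ and in the output alphabet size for fixed $\varepsilon$. Nothing is assumed about the decoder, and the input alphabet does not enter the bound. It follows that efficient decoding is all-or-nothing on a broad class of channels. Once polynomial time achieves a constant success probability on every input, it nearly matches maximum likelihood (ML) with slightly more views. We also prove a converse for black-box methods that matches the leading constant in our exponent.

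DNA-based storage [5], which motivated [2], is a natural example. The input is a pool of $n$ strands of length $O(\log n)$, and a view is a read of a random strand, possibly with insertions and deletions. The input alphabet is enormous, but reads of length $O(\log n)$ take only polynomially many values. Our result says that, in polynomial time, near-ML performance needs essentially no more coverage than a 1% success rate on every stored pool.

Previous works established sharp thresholds for ML decoding of linear codes with growing distance [6], [7], using the geometry of its decision regions. For efficient algorithms, amplification by partial resampling is known for particular planted problems [8], [9], where part of an instance can be redrawn from the correct law without knowing the solution. A general channel offers no such operation, since new views cannot in general be manufactured from old ones [10]. To our knowledge, no amplification theorem with few extra views and polynomially many calls was known for general channels.

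We build on several earlier ideas. Decoding many perturbations of the received data and keeping the likeliest result goes back to Chase [11]. Our analysis uses reverse hypercontractivity and its tensorization [12], [13], which Liu, van Handel and Verdú applied to decoders in converse proofs [14]. The required inequality is false for subsampling, and our main step is to recover it after a small modification of the decoder. A related fact for increasing events, known as exponential steepness [15, Sec. 2.5], is that after a small increase in density only a few coordinates need be added. It does not bound the number of subsamples that must be tried for an arbitrary decoder.

Section II fixes notation, Section III states the main results, and Section IV describes the method. Section V treats multi-letter channels. Section VI proves the converse, Section VII contains the remaining proofs, and Section VIII lists open questions.

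## II. Notation Conventions

Alphabets are finite, logarithms are natural, and $[n]=\{1,\dots,n\}$. For a channel $W$ from $\mathcal X$ to $\mathcal Y$, the law of $d$ views is $W^d(y^d|x)=\prod_iW(y_i|x)$. The smallest Chernoff information is
$$\rho=\min_{x\ne x'}\ \sup_{0<t<1}\ -\log\sum_yW(y|x)^{1-t}W(y|x')^t.$$
ML decoders break ties lexicographically.

For a positive function $G$ of a random variable $Z$ and a real $q\ne0$, let $\|G\|_q=(\mathbb E[G(Z)^q])^{1/q}$. This is nondecreasing in $q$. For $0<q<1$ it obeys the reverse Minkowski inequality $\|G+G'\|_q\ge\|G\|_q+\|G'\|_q$. For a pair $(Y,Z)$ we write $TG(y)=\mathbb E[G(Z)\mid Y=y]$, and take norms of $TG$ under the law of $Y$.

Throughout, $\varepsilon\in(0,1)$ and
$$\ell:=\log(4/\varepsilon).$$
The letter $J$ denotes a fresh random variable with $\mathbb P[J=j]=2^{-j-1}$ for $j\ge0$.

## III. Main Results for General Channels

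A *$d$-view decoder* is a randomized map $\mathcal A:\mathcal Y^d\to\mathcal X\cup\{\bot\}$, where $\bot$ denotes failure. Let $s_{\mathcal A}(x)$ be the probability that it outputs $x$ on $d$ views of $x$.

An *$(m,Q,\varepsilon)$-amplifier* for $d$-view decoders is a randomized procedure that receives $m$ views, calls a decoder at most $Q$ times, and outputs a list of at most $Q$ inputs. The calls may be adaptive and may have arbitrary arguments. We require that, for every $\mathcal A$ and every transmitted $x$ with $s_{\mathcal A}(x)\ge\varepsilon$, the list contains $x$ with probability at least $1-\varepsilon$.

The channel is *$K$-dominated* if there is a distribution $U$ on $\mathcal Y$ with $W(y|x)\le KU(y)$ for all $x,y$. Every channel is $|\mathcal Y|$-dominated by the uniform distribution.

To see the difficulty, consider a decoder that answers only when one of its views lies in a certain set of probability $1/d$. With probability about $e^{-m/d}$, none of the $m$ views lies in that set, and then no subset of them is decoded. The missing view has to be forged. Our main theorem shows that a little forgery is enough for every decoder.

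**Theorem III.1.** *Let $W$ be $K$-dominated, let $m>d\ge1$, and put $\gamma=1-d/m$. There is an $(m,Q,\varepsilon)$-amplifier for $d$-view decoders with*
$$Q\le\Big(2+\frac{2Km}{\ell}\Big)^{15\ell/\gamma}.\tag{1}$$
*Its calls are non-adaptive, its list consists of the decoder's answers, and its only knowledge of the channel is a sampler for $U$.*

We next interpret this for efficient decoding. Call a sequence of channels $(W_n)$ *tractable* if:

- inputs and outputs have descriptions of length $\mathrm{poly}(n)$;
- $W_n$ is $\mathrm{poly}(n)$-dominated by a distribution that can be sampled in polynomial time;
- the probabilities $W_n(y|x)$ are rational and computable in polynomial time.

**Corollary III.1.** *Let $(W_n)$ be tractable and let $d_n\le\mathrm{poly}(n)$. Suppose that a polynomial-time $d_n$-view decoder succeeds on every input with probability at least a constant $s>0$. Fix $\lambda,\varepsilon\in(0,1)$ and put $m_n=\lceil d_n/\lambda\rceil$.*

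1. *There is a polynomial-time $m_n$-view decoder whose error probability on each input exceeds that of the $m_n$-view ML decoder by at most $\varepsilon$.*
2. *If also $d_n\to\infty$ and $\rho_nd_n/\log n\to\infty$, there is a polynomial-time $m_n$-view decoder with error probability at most $\varepsilon$ on every input, for all large $n$.*

*Proof.* Apply Theorem III.1 with $\min\{s,\varepsilon/2\}$ in place of $\varepsilon$. Then $Q$ is polynomial, and so is the running time (see Section VII-B). For part 1, output the likeliest member of the list. This is correct whenever the list contains $x$ and the ML decoder is correct.

For part 2, build the list from $\lceil d_n/\sqrt\lambda\rceil$ views. Choose its likeliest member according to the remaining $r=\Omega(d_n)$ views. By the Chernoff and union bounds, the error probability is at most $\varepsilon/2+Qe^{-r\rho_n}=\varepsilon/2+o(1)$. ∎

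The DNA storage channel above is tractable whenever its read probabilities are rational and efficiently computable. Another example is a random linear code over a binary symmetric channel (BSC) with fixed rational crossover probability. Here $x\in\mathbb F_2^n$, a view is $(a,\langle a,x\rangle+e)$ with $a$ uniform, and $K=2$. In this case (1) also covers very small success probabilities. If $d=O(n)$ and $\varepsilon=e^{-o(n)}$, then $Q=e^{o(n)}$ for any fixed fractional loss of rate, at the same noise level.

The degree of the polynomial in (1) grows as $\varepsilon$ and $\gamma$ shrink. We now identify its true growth. Let $Q^\star(d,m,K,\varepsilon)$ be the least $Q$ such that every $K$-dominated channel has an $(m,Q,\varepsilon)$-amplifier for $d$-view decoders. The amplifier may know the channel and have unlimited computing power. Put $\psi(t)=(e^t-1)/t$ and
$$\kappa(\lambda)=\min\Big\{\frac1a+\frac1b:\ a,b>0,\ \ \lambda\psi(a)\le\psi(-b)\Big\}.\tag{2}$$

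**Theorem III.2.** *Fix $\lambda\in(0,1)$ and any sequence of integers $K_d\ge2$. As $d\to\infty$, both the lower and the upper limit of*
$$\frac{\log Q^\star(d,\lceil d/\lambda\rceil,K_d,\varepsilon)}{\log(K_d\,d)}$$
*are $(\kappa(\lambda)+o(1))\log(1/\varepsilon)$, where $o(1)$ vanishes as $\varepsilon\to0$.*

As $\lambda\to1$, feasible pairs in (2) tend to zero. Since $\log\psi(t)=t/2+O(t^2)$, the constraint becomes $a+b\le(2+o(1))(1-\lambda)$, and so $\kappa(\lambda)\sim2/(1-\lambda)$. With a small fraction $\gamma$ of spare views, the optimal number of calls is therefore about $(Kd)^{2\log(1/\varepsilon)/\gamma}$.

## IV. Proof Sketch of Main Results

Put $\lambda=d/m$. The amplifier repeats the following *trial* independently on the same $m$ views.

1. Keep each view independently with probability $\lambda$.
2. Add $J$ forged views, drawn independently from $U$.
3. If there are now at least $d$ views, draw $d$ of them without replacement, in uniformly random order, and run $\mathcal A$ on them.

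Fix $x$. Let $Z_i=Y_i$ if the $i$th view is kept, and $Z_i=*$ otherwise. Let $F(Z^m)$ be the probability that steps 2 and 3 return $x$. Given the views, a trial succeeds with probability $TF(Y^m)$. We must show that this is rarely tiny, which we do by bounding a negative moment. The first lemma reduces the task to one coordinate.

Call a class of nonnegative functions *admissible* if it is defined by a possibly empty family of constraints
$$\sum_zc(z)G(z)\le G(z_0),\qquad\text{with } c\ge0\text{ and }\sum_zc(z)\le1.$$
An *$i$th section* of a function is obtained by fixing all its arguments except the $i$th.

**Lemma IV.1.** *Let $(Y_i,Z_i)$, $i\in[m]$, be independent pairs, and let $0<\alpha<1$, $\beta>0$, $\eta\ge0$. For each $i$, let $\mathcal G_i$ be an admissible class of functions of $Z_i$ such that*
$$\|TG\|_{-\beta}\ge e^{-\eta}\|G\|_\alpha\quad\text{for all positive }G\in\mathcal G_i.\tag{3}$$
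*Let $F$ take values in $[0,1]$, have all its $i$th sections in $\mathcal G_i$ for each $i$, and satisfy $\mathbb EF(Z^m)\ge\varepsilon/4$. Suppose that, given $Y^m$, trials succeed independently with probability $TF(Y^m)$. Then, with probability at least $1-\varepsilon/2$, there is a success among*
$$\big\lceil\ell\exp(m\eta+\ell/\alpha+\ell/\beta)\big\rceil\tag{4}$$
*trials.*

For subsampling, (3) fails for unrestricted $G$, as the decoder in Section III suggests. Step 2 ensures that revealing one more view multiplies $F$ by at most $2K$ on average, and this restores the inequality. For $\lambda\in(0,1)$ and $\gamma=1-\lambda$, define
$$g(r)=\lambda\,\frac{r^\alpha-1}{\alpha}+\frac{(\gamma+\lambda r)^{-\beta}-1}{\beta}.$$

**Lemma IV.2.** *Let $Z=Y$ with probability $\lambda$ and $Z=*$ otherwise, the choice being independent of $Y$. Let $K\ge1$, and consider the admissible class defined by*
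$$\mathbb E\,G(Y)\le2K\,G(*).\tag{5}$$
*If $0<\alpha<1$, $\beta>0$, $M>1$ and $g(M)\le0$, then (3) holds with $\eta=2KM^{\alpha-1}/\alpha$. The condition $g(M)\le0$ holds whenever $M\ge2$ and $\alpha=\beta=\gamma/(4\log M)$.*

**Corollary IV.1.** *In Lemma IV.1, suppose that each pair and each class is as in Lemma IV.2, with the same $\lambda$ and $K$. Then a number of trials bounded by the right side of (1) suffices.*

*Proof.* Take $M=2+2Km/\ell$ and $\alpha=\beta=\gamma/(4\log M)$. Then $m\eta\le e^{1/4}\ell/\alpha$. Hence (4) is at most $(\ell+1)e^{3.5\ell/\alpha}=(\ell+1)M^{14\ell/\gamma}$. Finally, $\ell+1\le2^\ell\le M^{\ell/\gamma}$. ∎

Our converses use deterministic decoders that return either $x$ or $\bot$. Fix the views and the amplifier's coins, and let the *blank run* be the execution in which every call is answered by $\bot$. The true execution coincides with it unless the decoder accepts one of its queries. The amplifier can therefore succeed only if one of the at most $Q$ queries of the blank run is accepted, or if the list of the blank run contains $x$.

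## V. Amplification for Multi-Letter Channels

When a view is a noisy copy of an entire word of length $n$, the parameter $K$ is typically exponential in $n$. We can still obtain polynomial bounds by subsampling inside the views. The guarantees below hold word by word, so they apply to every code. As in Corollary III.1, choosing the likeliest listed codeword gives an error probability of at most the ML error probability plus $\varepsilon$.

### A. Memoryless Channels

Let each view be obtained by sending $x^n$ through a discrete memoryless channel $W$.

**Theorem V.1.** *Fix $W$ and $d\ge1$. There are constants $C$, independent of $n$ and $\varepsilon$, for which the following hold for $d$-view decoders.*

1. *There is a $(d+1,Q,\varepsilon)$-amplifier with $Q\le(2n)^{C\ell}$.*
2. *If all entries of $W$ are positive and the laws $W^k(\cdot|x)$, $x\in\mathcal X$, are linearly independent, there is a $(d+k+1,Q,\varepsilon)$-amplifier with $Q\le(4/\varepsilon)^C$.*

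For a positive binary-input channel with distinct rows, $k=1$. Two extra views then amplify even an inverse-polynomial success probability with polynomially many calls. The proof needs two lemmas. The last assertion of the first is known [13], and we include a short proof.

**Lemma V.1.** *Let $(Y,Z)$ be a pair, and let $\mathcal Z$ be the support of $Z$. Join $z,z'\in\mathcal Z$ if $P(y,z)P(y,z')>0$ for some $y$, and suppose that this graph is connected. There is $c\in(0,\log2)$ such that, for all $M\ge2$ and $\theta=c/\log M$,*
$$\|TG\|_{-\theta}\ge\|G\|_\theta\quad\text{whenever }G>0\text{ and }\max G\le M\min G.$$
*If all $P(y,z)$ are positive, the inequality holds for some fixed $\theta\in(0,1)$ and all $G>0$.*

*Proof.* Let $\tau$ be the least positive value of $P(y,z)$. Put $w=\log(\max G/\min G)$, which we may assume is positive. Some adjacent $z,z'$ have $|\log G(z)-\log G(z')|\ge w/|\mathcal Z|$. For a $y$ that joins them, merge mass $\tau$ from each of $(y,z)$ and $(y,z')$ into one atom with value $(G(z)+G(z'))/2$. This leaves $TG$ unchanged. Jensen's inequality, applied after the merge, gives
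$$\mathbb E\log TG-\mathbb E\log G\ge2\tau\log\cosh\frac{w}{2|\mathcal Z|}\ge c_0\min\{w,w^2\},$$
where $c_0>0$ depends only on $P$.

Both $\log G$ and $\log TG$ range over an interval of length at most $w$. By Hoeffding's lemma,
$$\log\|G\|_\theta\le\mathbb E\log G+\frac{\theta w^2}8,\qquad\log\|TG\|_{-\theta}\ge\mathbb E\log TG-\frac{\theta w^2}8.$$
The inequality thus holds when $\theta\max\{1,w\}\le4c_0$, which proves the first assertion.

For the second, normalize $\max G=1$, so that $TG\ge\tau$. Choose $w_0$ with $e^{-\tau w_0}<\tau$. If $w\ge w_0$, then $\|G\|_\theta\le(1-\tau+\tau e^{-\theta w_0})^{1/\theta}$, which tends to $e^{-\tau w_0}$ as $\theta\to0$. A small fixed $\theta$ therefore handles $w\ge w_0$, and by the first part it also handles $w\le w_0$. ∎

The second lemma simulates $d$ views exactly, without knowing the input, while giving every outcome positive probability.

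**Lemma V.2.** *Under the hypotheses of Theorem V.1(2), with $m=d+k+1$, there is a channel $V$ from $\mathcal Y^m$ to $\mathcal Y^d$ with all entries positive such that*
$$\sum_yW^m(y|x)V(z|y)=W^d(z|x)\quad\text{for all }x,z.\tag{6}$$

*Proof.* The channels satisfying (6) form a convex set. It contains the channel that draws $d$ of the $m$ symbols in random order. By averaging, choose a member $V$ whose support contains the support of every member.

Suppose that $V(z|y)>0$ and $V(z'|y)=0$, where $z'$ differs from $z$ in one coordinate. Let $v\in\mathcal Y^{d+1}$ consist of $z$ followed by the new symbol of $z'$. For all $u\in\mathcal Y^k$, both $z$ and $z'$ can be drawn from the concatenation $vu$, so $V(z|vu)$ and $V(z'|vu)$ are positive. In particular, $y$ is not of the form $vu$.

By linear independence and positivity, there are real numbers $h(u)$ with
$$\sum_uh(u)W^k(u|x)=\frac{W^m(y|x)}{W^{d+1}(v|x)}\quad\text{for all }x.$$
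In row $y$, move mass $\sigma$ from $z$ to $z'$. In each row $vu$, move the signed mass $\sigma h(u)$ from $z'$ to $z$. This preserves (6) and the row sums. For small $\sigma>0$ it gives a channel with larger support, a contradiction.

Hence the support of each row of $V$ is closed under changing one coordinate, and so equals $\mathcal Y^d$. ∎

*Proof of Theorem V.1.* Fix $x^n$ with $s_{\mathcal A}(x^n)\ge\varepsilon$, and let $Y_i$ collect all observations of its $i$th letter.

For part 1, a trial forms $Z_i\in\mathcal Y^d$ by drawing $d$ of the $d+1$ symbols of $Y_i$ in random order, independently for each $i$. Then $Z^n$ has the law of $d$ views of $x^n$. Next, $J$ times, the trial overwrites a uniformly chosen $Z_i$ with a uniform element of $\mathcal Y^d$. Finally it runs $\mathcal A$.

Let $F(z^n)$ be the success probability given the array $z^n$ before overwriting. The case $J=0$ gives $\mathbb EF\ge\varepsilon/2$. Since $J$ is memoryless, conditioning on the first overwrite shows that changing one argument multiplies $F$ by at most $M=2n|\mathcal Y|^d$. These constraints define an admissible class.

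Two values in the support of $Z_i$ that differ in one coordinate can be drawn from a common value of $Y_i$, so Lemma V.1 applies. There are only $|\mathcal X|$ possible laws of $(Y_i,Z_i)$, so one constant $c$ serves all $i$. Lemma IV.1, applied to the $n$ pairs with $\eta=0$, shows that $\lceil\ell M^{2\ell/c}\rceil$ trials suffice.

For part 2, draw $Z_i$ from $V(\cdot|Y_i)$ and run $\mathcal A$ directly. By (6), $\mathbb EF\ge\varepsilon$. The last assertion of Lemma V.1 gives (3) with no constraints, $\eta=0$, and a fixed $\alpha=\beta=\theta$. Thus $\lceil\ell e^{2\ell/\theta}\rceil$ trials suffice. ∎

With only one extra view, polynomial growth in $n$ cannot in general be avoided.

**Proposition V.1.** *For the BSC with crossover probability $p\in(0,1/2)$, every $(2,Q,p^2/2)$-amplifier for one-view decoders has $Q=\Omega(\sqrt{n/\log n})$.*

*Proof.* Choose $x\in\{0,1\}^n$ and $j\in[n]$ independently and uniformly. Let the decoder return $x$ on a word $z$ if $z_j=x_j$ and the Hamming distance $d_H(z,x)$ is at most $pn+\sqrt n$. Otherwise it returns $\bot$. By Chebyshev's inequality, its success probability is at least $3/4-p>p^2/2$.

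Given the two views, the bits of $x$ are independent. A bit is uniform where the views disagree. Where they agree, it differs from them with probability $q=p^2/(p^2+(1-p)^2)<1/2$. Suppose that a query $z$ of the blank run contradicts the views at $f$ positions where they agree. The conditional mean of $d_H(z,x)$ is then $\mu+(1-2q)f$. Here $\mu$ depends only on the views, and is a sum of $n$ independent $[0,1]$-valued terms of mean $p$.

Put $\Delta=\sqrt{n\log n}$. By Hoeffding's inequality, $\mu\ge pn-\Delta$ except with probability $n^{-2}$. In that case, a query with $(1-2q)f\ge3\Delta$ is accepted with conditional probability at most $n^{-2}$.

Let $\mathcal E$ be the event that both views are wrong at $j$, so that $\mathbb P[\mathcal E]=p^2$. On $\mathcal E$, any other query can be accepted only if $j$ is among its $f<3\Delta/(1-2q)$ positions, and $j$ is independent of the blank run. Each listed word of the blank run equals $x$ with probability at most $(1-q)^n$. Therefore
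$$\frac{p^2}2\le\mathbb P[\mathcal E\text{ and success}]\le n^{-2}+Q\Big(n^{-2}+\frac{3\Delta}{(1-2q)n}+(1-q)^n\Big),$$
which gives the claim. ∎

### B. The Deletion Channel

A *trace* of $x^n\in\mathcal X^n$ at retention probability $p$ keeps each letter independently with probability $p$. In the next result, the number of traces stays the same and the retention probability increases.

**Theorem V.2.** *Let $p\in(0,1]$, $\lambda\in(0,1)$ and $\gamma=1-\lambda$. Given $d$ traces at retention probability $p$, one can make at most $(2nd|\mathcal X|)^{30\ell/\gamma}$ calls to a decoder $\mathcal A$ with the following guarantee. If $\mathcal A$ recovers $x^n$ with probability at least $\varepsilon$ from $d$ traces at retention probability $\lambda p$, then some call returns $x^n$ with probability at least $1-\varepsilon$.*

*Proof.* A trial first deletes each received symbol independently with probability $\gamma$. Then, $J$ times, it chooses a trace, an index $j\in[n]$ and a letter uniformly. It inserts the letter as the $j$th symbol if the length of that trace lies between $j-1$ and $n-1$, and does nothing otherwise. Finally it runs $\mathcal A$.

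For the analysis, fix $x^n$ and index its $m=nd$ transmitted symbols by $i$. Let $Y_i\in\{0,1\}$ indicate that symbol $i$ survives the channel. Let $Z_i=Y_i$ with probability $\lambda$, and $Z_i=*$ otherwise. The symbols with $Z_i=1$ form $d$ traces at retention probability $\lambda p$. Let $F(Z^m)$ be the probability that the rest of the trial returns $x^n$. The case $J=0$ gives $\mathbb EF\ge\varepsilon/2$.

Changing an argument of $F$ from $*$ to $0$ has no effect. Changing it from $*$ to $1$ is one particular insertion, which the trial performs first with probability at least $1/(2K)$, where $K=nd|\mathcal X|$. Every section therefore satisfies (5).

Although $Y^m$ is hidden from the receiver, the trials are independent given $Y^m$, and each succeeds with probability $TF(Y^m)$. Corollary IV.1 applies, and $2+2Km/\ell\le(2nd|\mathcal X|)^2$. ∎

## VI. A Converse via Poisson Approximation

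In this section, we prove the lower bound in Theorem III.2. The hard decoder insists on seeing many views from a hidden rare set. The number of such views is nearly Poisson, and each missing one costs a factor of order $Kd$ to forge. We first show that $\kappa(\lambda)$ measures the possible shortfall. Write $D(w\|\mu)=w\log(w/\mu)-w+\mu$.

**Lemma VI.1.** *The minimum in (2) is attained, and there are $\nu,u,v>0$ with*
$$D(u\|\lambda\nu)=D(v\|\nu)=1,\qquad u-v=\kappa(\lambda).$$

*Proof.* The function $\psi(t)=\int_0^1e^{ts}\,ds$ increases from $0$ to $\infty$, with $\psi'>0$ and $\psi(0)=1$. The feasible set is thus nonempty and bounded. The objective diverges as $a$ or $b$ tends to $0$, so a minimizer $(a,b)$ exists. It satisfies $\lambda\psi(a)=\psi(-b)$.

Since $t^2\psi'(t)=te^t-e^t+1$, the Lagrange conditions give $\nu>0$ with
$$\lambda\nu(ae^a-e^a+1)=1=\nu(1-e^{-b}-be^{-b}).$$
For $u=\lambda\nu e^a$ and $v=\nu e^{-b}$, these are the two divergence identities. They also rearrange to $u=1/a+\nu\lambda\psi(a)$ and $v=\nu\psi(-b)-1/b$. Hence $u-v=1/a+1/b$. ∎

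*Proof of the lower bound in Theorem III.2.* Write $K=K_d$ and $m=\lceil d/\lambda\rceil$. Fix $\zeta\in(0,1)$, and put
$$h=(1-\zeta)\log(1/\varepsilon),\qquad\pi=\nu h/m,\qquad t=\lceil uh\rceil-\lfloor vh\rfloor\ge\kappa(\lambda)h.$$
By Stirling's formula and Lemma VI.1, both $\mathbb P[\mathrm{Poi}(\lambda\nu h)=\lceil uh\rceil]$ and $\mathbb P[\mathrm{Poi}(\nu h)=\lfloor vh\rfloor]$ equal $e^{-h+O(\log h)}$. They exceed $4\varepsilon$ once $\varepsilon$ is small. For such $\varepsilon$ and all large $d$, the Poisson limit theorem gives
$$\mathbb P[\mathrm{Bin}(d,\pi)\ge\lceil uh\rceil]\ge3\varepsilon,\qquad\mathbb P[\mathrm{Bin}(m,\pi)\le\lfloor vh\rfloor]\ge3\varepsilon.\tag{7}$$

Now let $n\ge2m$ be large. Consider the channel whose input is $x\in[K]^n$ and whose view is $(i,x_i)$, with $i$ uniform in $[n]$. It is $K$-dominated by the uniform distribution.

Choose $x$ uniformly, and independently choose a uniform set $S\subset[n]$ of size $\lfloor\pi n\rfloor$. The decoder returns $x$ if all $d$ pairs given to it agree with $x$ and they include at least $\lceil uh\rceil$ distinct positions of $S$. Otherwise it returns $\bot$. Repeated positions have vanishing probability as $n\to\infty$. By (7), for large $n$ the decoder therefore succeeds with probability at least $\varepsilon$, for every $x$ and $S$.

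Let $O$ be the set of positions in the amplifier's $m$ views, and let $\mathcal E$ be the event $|S\cap O|\le\lfloor vh\rfloor$. By (7), $\mathbb P[\mathcal E]\ge2\varepsilon$. An amplifier must therefore succeed with probability at least $1/2$ given $\mathcal E$.

Condition on the views, on the amplifier's coins, and on a value of $S\cap O$ for which $\mathcal E$ holds. The blank run is now fixed. Outside $O$, the letters of $x$ are independent and uniform, and $S\setminus O$ is an independent uniform subset of its given size.

Consider a query with $j$ distinct positions outside $O$. To be accepted, it must have the right letter at all $j$ of them, and at least $t$ of them must lie in $S$. This requires $j\ge t$ and, as $K\ge2$, has probability at most
$$K^{-j}\binom jt\Big(\frac{\pi n}{n-m}\Big)^t\le\Big(\frac2K\Big)^j(2\pi)^t\le\Big(\frac{4\pi}K\Big)^t.$$
Each listed word of the blank run equals $x$ with probability at most $K^{m-n}$. Consequently $Q^\star\big((4\pi/K)^t+K^{m-n}\big)\ge1/2$. Letting $n\to\infty$ gives
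$$Q^\star\ge\frac12\Big(\frac{Km}{4\nu h}\Big)^t.$$
The lower limit in the theorem is thus at least $t\ge(1-\zeta)\kappa(\lambda)\log(1/\varepsilon)$ for all small $\varepsilon$, and $\zeta$ is arbitrary. ∎

## VII. Proofs

### A. The Two Lemmas of Section IV

*Proof of Lemma IV.1.* We first show by induction on $m$ that every positive $F$ with sections in the classes $\mathcal G_i$ satisfies
$$\|TF\|_{-\beta}\ge e^{-m\eta}\|F\|_\alpha.\tag{8}$$
The case $m=1$ is (3). For $m>1$, let $z'$ denote the last $m-1$ coordinates, and define
$$G(z_1)=\|F(z_1,\cdot)\|_\alpha,\qquad H_{y_1}(z')=\mathbb E[F(Z_1,z')\mid Y_1=y_1].$$
For each constraint defining $\mathcal G_1$, the reverse Minkowski inequality gives
$$\sum_zc(z)G(z)\le\Big\|\sum_zc(z)F(z,\cdot)\Big\|_\alpha\le G(z_0).$$
Thus $G\in\mathcal G_1$. The constraints are linear, so the sections of $H_{y_1}$ lie in $\mathcal G_2,\dots,\mathcal G_m$. By independence, the induction hypothesis and reverse Minkowski again,
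$$\|TF(y_1,\cdot)\|_{-\beta}\ge e^{-(m-1)\eta}\|H_{y_1}\|_\alpha\ge e^{-(m-1)\eta}\,TG(y_1).$$
Take the norm of order $-\beta$ in $y_1$ and apply (3) to $G$. Since $\|G\|_\alpha=\|F\|_\alpha$, this proves (8).

Now let $F$ be as in the lemma. As $0\le F\le1$, we have $\mathbb EF^\alpha\ge\mathbb EF\ge e^{-\ell}$. Adding a constant $\sigma>0$ to $F$ preserves the constraints, because $\sum_zc(z)\le1$. Applying (8) to $F+\sigma$ and letting $\sigma\downarrow0$ gives
$$\mathbb E\big[(TF)^{-\beta}\big]\le\exp\big(\beta(m\eta+\ell/\alpha)\big).$$
By Markov's inequality, $TF\ge\exp(-m\eta-\ell/\alpha-\ell/\beta)$ except with probability $e^{-\ell}$. When this bound holds, all the trials counted in (4) fail with probability at most $e^{-\ell}$. The total failure probability is at most $2e^{-\ell}=\varepsilon/2$. ∎

*Proof of Lemma IV.2.* We have $g(1)=0$ and $g'(r)=\lambda\big(r^{\alpha-1}-(\gamma+\lambda r)^{-\beta-1}\big)$. Thus $g'(e^w)$ has the sign of
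$$\phi(w)=(1+\beta)\log(\gamma+\lambda e^w)-(1-\alpha)w,$$
which is convex and vanishes at $0$.

Suppose that $g(M)\le0$. Then $\phi(w_0)\le0$ for some $w_0>0$. By convexity, $\phi\ge0$ on $(-\infty,0]$, so $g\le0$ on $(0,1]$. Also $\{w\ge0:\phi(w)\le0\}$ is an interval containing $0$, so the maximum of $g$ on $[1,M]$ is attained at an endpoint. Hence $g\le0$ on $(0,M]$. For $r>M$, the second term of $g$ is negative, so $g(r)\le r^\alpha/\alpha$. In all cases,
$$g(r)\le rM^{\alpha-1}/\alpha.$$

Normalize $G(*)=1$ and put $R=G(Y)$, so that $TG(Y)=\gamma+\lambda R$ and $\mathbb ER\le2K$. Using $\log t\le t-1$ twice,
$$\begin{aligned}\log\|G\|_\alpha-\log\|TG\|_{-\beta}&=\frac1\alpha\log\big(\gamma+\lambda\,\mathbb ER^\alpha\big)+\frac1\beta\log\mathbb E(\gamma+\lambda R)^{-\beta}\\&\le\mathbb E\,g(R)\le2KM^{\alpha-1}/\alpha.\end{aligned}$$
This is (3).

Finally, let $M\ge2$, $L=\log M$ and $\alpha=\beta=\gamma/(4L)$, which is less than $1$. Then
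$$\log(\gamma+\lambda M)=L+\log\big(1-\gamma(1-1/M)\big)\le L-\gamma/2.$$
It follows that $\phi(L)\le2\alpha L-\gamma/2=0$. By convexity, $\phi\le0$ on $[0,L]$, and so $g(M)\le g(1)=0$. ∎

### B. Amplification for General Channels

*Proof of Theorem III.1.* Use the trial of Section IV, and fix $x$ with $s_{\mathcal A}(x)\ge\varepsilon$. For a multiset $\omega$ of views, let $A(\omega)$ be the probability that step 3 returns $x$ when applied to $\omega$. The function $F$ depends only on the multiset of kept views. Since $J$ is memoryless,
$$F(\omega)=\frac12A(\omega)+\frac12\sum_yU(y)F(\omega+y).$$
Domination now gives
$$\sum_yW(y|x)F(\omega+y)\le K\sum_yU(y)F(\omega+y)\le2KF(\omega),$$
so every section of $F$ satisfies (5).

The number of kept views is binomial with integer mean $d$, which is therefore a median [16]. Thus at least $d$ views are kept with probability at least $1/2$. Given this event and $J=0$, the decoder receives $d$ independent views of $x$. Hence $\mathbb EF\ge\varepsilon/4$. Corollary IV.1 gives (1), with failure probability at most $\varepsilon/2$.

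To bound the running time, abandon any trial with $J>\log_2(2Q/\varepsilon)$. This adds at most $\varepsilon/2$ to the failure probability. Each trial then handles at most $m+\log_2(2Q/\varepsilon)$ views and makes at most one call. ∎

### C. The Optimal Exponent

*Proof of the upper bound in Theorem III.2.* Fix $a,b>0$ with $\lambda\psi(a)<\psi(-b)$. Use the same trial with $m=\lceil d/\lambda\rceil$, so that the probability $d/m$ of keeping a view tends to $\lambda$. Set
$$M=2K_dm,\qquad L=\log M,\qquad\alpha=a/L,\qquad\beta=b/L.$$
As $d\to\infty$, we have $\alpha\to0$ and
$$g(M)/L\to\lambda\psi(a)-\psi(-b)<0.$$
For large $d$, Lemma IV.2 therefore applies, with $m\eta=Le^a/a$. The properties of $F$ established above and Lemma IV.1 give
$$\log Q^\star\le\log(\ell+1)+L\Big(\frac\ell a+\frac\ell b+\frac{e^a}a\Big).$$
Since $L/\log(K_dd)\to1$, the upper limit in the theorem is at most $\ell(1/a+1/b)+e^a/a$. Divide by $\log(1/\varepsilon)$ and let $\varepsilon\to0$. Then let $(a,b)$ approach a minimizer of (2) from below. Together with Section VI, this proves Theorem III.2. ∎

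## VIII. Conclusion and Future Work

We showed that, over a dominated multi-view channel, a small fraction of extra views turns any weak decoder into a reliable list decoder. We also determined the asymptotically optimal exponent of the number of black-box calls. On tractable channels, constant success on every input and near-ML performance therefore require essentially the same number of views in polynomial time.

The degrees of our polynomials are large, and the results do not locate the threshold for any particular channel. Theorem III.2 rules out polynomially many black-box calls for general channels when $\varepsilon$ vanishes, while Theorem V.1(2) achieves this for positive memoryless channels with distinguishable inputs. It would be useful to characterize the channels for which it is possible, and to find how the constants in Theorem V.1 grow with $d$. For the deletion channel, we have not shown that a small fraction of extra traces can replace the increase in retention probability.
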